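\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Achieving Shannon Capacity in a Wiretap Channel When the Eavesdropper Jams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wiretap channel with positive secrecy capacity can be run at the \textit{Shannon capacity} of its main channel if independent uniform messages need only be secret one at a time. We ask when this remains true if the eavesdropper also jams, choosing each state of the main channel from her noisy view of the past inputs. The alphabets are finite, there are no cost constraints, jamming does not affect her own channel, and there is no shared key or feedback. We give three single-letter conditions that are necessary and sufficient for all binary-input channels and, apart from one boundary case, for all channels satisfying a regularity condition. For degraded channels two of the conditions decide the question, and we find the least start-up delay to within one slot. The error probability and leakage of each message are exponentially small in the slot length, uniformly over an infinite horizon.
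\end{abstract}

\section{Introduction}
Wyner \cite{wyner} showed that channel noise can replace the secret key in Shannon's cipher system \cite{shannon}. Csisz\'ar and K\"orner \cite{ck} found the secrecy capacity $R_s$ of a general discrete memoryless channel. It is usually smaller than the capacity $C$ of the main channel.

Shah, Parameswaran and Sharma \cite{sps} proved that on a degraded channel with $R_s>0$, messages can be sent at rate $C$ after about $C/R_s$ slots, each message being secret on its own. They use the previous message as a key, and restart periodically to limit error propagation. This was extended to a window of recent messages in \cite{ss}. Secure multiplex coding \cite{kyo,hm} attains $C$ under the same kind of secrecy with a single block code. In all these works the eavesdropper is passive.

Jamming is modelled by the arbitrarily varying channel \cite{bbt}. When the states do not depend on the transmission, its capacity is zero or the random-code capacity, according to symmetrizability \cite{ericson,cn}. Wiretap versions with such states were studied in \cite{bbs,wnb}. Jammers with a noiseless causal or delayed view of the input were treated in \cite{zjls,djls}.

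The closest work concerns myopic jammers, who have a noisy view. Sarwate \cite{sarwate} assumed a shared key. Without a key, capacity and secrecy results were obtained in \cite{djl}, and a condition for positive capacity in \cite{budkuley}. The general coding theorems of these two papers require the jammer's channel to be worse than the receiver's. They allow noncausal jamming and cost constraints, which we do not.

In this paper we extend the theorem of \cite{sps} to an eavesdropper who jams causally and whose channel need not be the worse one, and we prove a converse. Three conditions appear: every memoryless attack must leave a positive secrecy capacity, the main channel must not be symmetrizable, and the rate $R_p$ of fresh randomness needed to keep an optimal input sufficiently unpredictable must be at most $C$. The third condition has no passive counterpart. Its necessity is proved under a regularity assumption, and its sufficiency leaves out one boundary case. Neither restriction matters for binary-input, degraded or passive channels. To our knowledge no such characterization was known.

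The proof borrows block Markov coding \cite{ceg}, strong soft covering \cite{cuff}, one-way key agreement \cite{ac}, non-malleable extraction \cite{dw,cg}, pairwise comparison of candidates \cite{cn,djls}, and authentication of a list \cite{langberg}. A similar entropy constraint on unpredictable play occurs in repeated games \cite{gt}.

Section II sets up the model. Section III contains the theorem, the coding scheme and the converse. Section IV works out a binary example, and Section V lists what remains open.

Logarithms are binary and $h$ is the binary entropy. A quantity is \textit{exponentially small} if it is at most $2^{-\alpha n}$ for large $n$, where $\alpha>0$ depends on neither the jamming strategy nor the slot. Closeness of distributions is in total variation. We use the method of types \cite{ckbook} and the inequalities of Hoeffding, Azuma and McDiarmid.

\section{Channel Model And Problem Statement}
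At time $i$ Alice sends $X_i$ and Eve picks a state $S_i$. Bob and Eve then receive $Y_i$ and $Z_i$ through a memoryless channel $p(y,z|x,s)$. All alphabets are finite. Bob's marginal is $B(y|x,s)$. Eve's marginal $E(z|x)$ is assumed not to depend on $s$.

Eve knows the code. A \textit{strategy} chooses $S_i$ as a function of $Z^{i-1}$ and her private randomness. A jammer who also reacts to $Z_i$ is included, by taking the states to be maps from $\mathcal Z$ to actions. The passive model is the case $|\mathcal S|=1$.

\subsection{Encoder}
A slot consists of $n$ channel uses. The slots before slot $\lambda$ are used for start-up. In each slot $k\ge\lambda$ Alice receives a message $W_k$ of $\lfloor nR\rfloor$ bits, uniform and independent of the past. Her input in slot $k$ depends on the messages received so far and on private randomness. She has no feedback and shares no randomness with Bob.

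\subsection{Decoder}
Let $Y^{(k)}$ and $Z^{(k)}$ be the outputs in the first $k$ slots. Bob computes $\widehat W_k$ from $Y^{(k)}$. The joint law of the messages, the inputs and Eve's outputs does not depend on her strategy.

\textit{Definition 1}: The leakage-rate pair $(0,R_0)$ is achievable if for every $\epsilon\in(0,R_0)$ there is a $\lambda$ with the following property. For every $k'\ge\lambda$ and for arbitrarily large $n$, some code of rate $R_0-\epsilon$ satisfies
\begin{equation}
\Pr\{\widehat W_k\ne W_k\}\le\epsilon,\qquad I(W_k;Z^{(k')})\le n\epsilon
\end{equation}
for all $\lambda\le k\le k'$ and all strategies. The pair is achievable \textit{from slot $\lambda$} if one $\lambda$ serves for all $\epsilon$.

As in \cite{sps}, secrecy concerns one message at a time, against everything Eve observes.

\subsection{Channel parameters}
For a distribution $q$ on $\mathcal S$, put $B_q=\sum_sq(s)B(\cdot|\cdot,s)$ and let $Y_q$ be its output. The Shannon capacity of the jammed main channel is
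\begin{equation}\label{eq:C}
C=\max_{P_X}\min_q I(X;Y_q)=\min_q\max_{P_X}I(X;Y_q).
\end{equation}
Eve can draw her states i.i.d.\ from a minimizer $q^*$ of the last expression. So no higher rate is possible, even with a shared key and no secrecy requirement. We call the channel \textit{regular} if, for some such $q^*$, the matrix $B_{q^*}$ has pairwise distinct rows or has no zero column. For instance, it is regular if all $B(y|x,s)$ are positive.

The channel $B$ is \textit{symmetrizable} if, for some conditional distribution $u(s|x)$, the sum $\sum_su(s|x')B(y|x,s)$ is symmetric in $(x,x')$ for every $y$. Define
\begin{align}
R_s&=\min_q\sup_{P_{VX}}\,[I(V;Y_q)-I(V;Z)],\\
R_s'&=\sup_{P_{VX}}\min_q\,[I(V;Y_q)-I(V;Z)]\le R_s .
\end{align}
For a distribution $P=P_{TVX}$ on finite alphabets, put
\begin{equation}
F(P)=\min_{q(s|t)}I(T,V;Y),\qquad G(P)=I(V;Z|T),
\end{equation}
where $(T,V,X,S,Y,Z)$ has law $P(t,v,x)q(s|t)p(y,z|x,s)$. Taking $q^*$ shows that $F\le C$. Finally let
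\begin{align}
R_p&=\inf\{G(P):F(P)=C\},\\
C_1&=\sup\{F(P):G(P)<F(P)\},
\end{align}
with $\sup\emptyset=0$. Here $T$ is the part of the input that Alice allows Eve to predict. Keeping $V$ unpredictable takes fresh randomness of rate $G$, and Bob can decode at rate $F$.

\section{Capacity of the Wiretap Channel with Jamming}

\begin{thm}\label{main}
Let $C>0$ and consider the conditions
\begin{center}
(i) $R_s>0$,\quad (ii) $B$ is not symmetrizable,\quad (iii) $R_p\le C$.
\end{center}

(a) Suppose that (i) and (ii) hold and $C_1>0$. There is a $\lambda$, depending only on the channel, with the following property. For every $R<C_1$ there is an $\alpha>0$ such that, for all large $n$, one code of rate $R$ satisfies
\begin{equation}
\Pr\{\widehat W_k\ne W_k\}\le2^{-\alpha n},\quad \sup_{k'} I(W_k;Z^{(k')})\le2^{-\alpha n}
\end{equation}
for all $k\ge\lambda$ and all strategies. If $R_s'>0$, one can take $\lambda=\lceil C_1/R_s'\rceil+1$.

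(b) If $R_p<C$, or if $R_p=C$ and $C_1>0$, then $C_1=C$.

(c) If $(0,C)$ is achievable, then (i) and (ii) hold, and so does (iii) when the channel is regular. If it is achievable from slot $\lambda$, then $\lambda\ge C/R_s$.
\end{thm}

\begin{cor}\label{cor}
Let $C>0$.

(a) Suppose that $|\mathcal X|=2$, or that the channel is regular and $(R_p,C_1)\ne(C,0)$. Then $(0,C)$ is achievable if and only if (i), (ii) and (iii) hold.

(b) Suppose that $|\mathcal S|=1$, or that $E$ is a degraded version of every $B_q$. Then $(0,C)$ is achievable if and only if (i) and (ii) hold. The earliest slot from which it is achievable is then $\lceil C/R_s\rceil$ or $\lceil C/R_s\rceil+1$.
\end{cor}

When $|\mathcal S|=1$, condition (ii) follows from $C>0$. Corollary \ref{cor}(b) then gives the conclusion of \cite[Theorem 3.1]{sps}, without restarts and after $\lceil C/R_s\rceil$ blocks of $n$ uses instead of about $2C/R_s$. Our start-up blocks carry keys rather than messages.

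\textit{Proof of Achievability}: We start with (b). The case $R_p<C$ is immediate. Otherwise choose $P_0$ with $F(P_0)-G(P_0)=\Delta_0>0$, and $P_1$ with $F(P_1)=C$ and $G(P_1)\le C+\delta$. Mix them with weights $\theta$ and $1-\theta$, recording the choice in $T$. Then $G$ is the corresponding average, and $F$ is at least the corresponding average. So $F-G\ge\theta\Delta_0-\delta$ and $F\ge(1-\theta)C$. Take $\delta<\theta\Delta_0$ and let $\theta\to0$.

For (a), assume (i), (ii) and $C_1>0$. We first give Bob a short list that contains the message. We then obtain a short key despite the jamming, use it to select from the list, and finally add secrecy. In bounding error probabilities we may condition on Eve's private randomness.

\subsection{A list code}
\begin{lem}\label{list}
Let $G(P)<r_0<r<F(P)$ and $\eta>0$. For large $n$ there is a stochastic encoder of length $n$ for pairs $(d,e)$ of strings of $\lfloor n(r-r_0)\rfloor$ and $\lfloor nr_0\rfloor$ bits, with a decoder that lists at most $2^{\eta n}$ pairs. For every $d$ and every strategy, if $e$ is uniform, the list misses $(d,e)$ with exponentially small probability.
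\end{lem}

\textit{Proof}: Fix $r_1\in(G,r_0)$, $r_2\in(r,F)$ and an integer $J>r/\eta$, and put $\ell=\lfloor n/J\rfloor$. An \textit{index} is a pair $b=(b',b'')$ of strings of $\lceil\ell(r-r_0)\rceil$ and $\lceil\ell r_0\rceil$ bits. Fix a type on $\mathcal T^\ell$ within $O(1/\ell)$ of $P_T$ and with the same support. Independently for each index $a$, draw $t(a)$ uniformly from this type class. Given $t(a)$, draw $v(a,b)$ letter by letter from $P_{V|T}$, independently for each index $b$.

Alice pads $d$ with zeros and $e$ with private random bits. She spreads them over the first and second components, respectively, of $J+1$ indices $m_0,\dots,m_J$. In block $j=1,\dots,J$ she passes $(t(m_{j-1}),v(m_{j-1},m_j))$ through $P_{X|TV}$ and sends the result. Leftover letters carry a fixed symbol.

Call $(t,v,y)$ \textit{accepted} if the empirical mutual information between $(t,v)$ and $y$ is at least $r_2$. Bob lists all $(m_0,\dots,m_J)$ that are accepted in every block, and removes the padding.

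\textit{List size.} Fix $b$ and $y$. The pairs $(t(a),v(a,b))$ are independent over $a$, and each is uniform given its joint type. Each is therefore accepted with probability at most $2^{-\ell r_2+O(\log\ell)}$. At least $L_0$ of them are accepted with probability at most $2^{-L_0(\ell(r_2-r)-O(\log\ell))}$.

For a large constant $L_0$, a union bound shows that with probability tending to one this happens for no $(b,y)$. Choosing $m_J$ first and working backwards, the list then has at most $2^{\ell r+2}L_0^J\le2^{\eta n}$ entries.

\textit{Independent inputs.} Fix $t$ in the type class and a strategy. Suppose for the moment that the pairs $(V_i,X_i)$ are drawn independently from $P(\cdot,\cdot|t_i)$. Since $S_i$ is determined by the past, the variables
\[
\mathbf 1\{V_i=v,Y_i=y\}-\textstyle\sum_xP(v,x|t_i)B(y|x,S_i)
\]
are martingale differences. By Azuma's inequality, except with exponentially small probability, the joint type of $(t,V^\ell,Y^\ell)$ is within any fixed distance of
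\[
\textstyle\sum_{x,s}P(t,v,x)\hat q(s|t)B(y|x,s),
\]
where $\hat q$ is the conditional type of the states. Every such law has $I(T,V;Y)\ge F$. By uniform continuity, rejection has exponentially small probability $\epsilon_1$, uniformly over strategies.

\textit{Transfer to the codebook.} Let $\zeta(z|t,v)$ and $\zeta(z|t)$ be the laws of Eve's block output in this experiment. For sequences $v,z,s$ put
\[
\phi(v,z,s)=\sum_{x,\;y\text{ rejected}}P^\ell(x|t,v)\,p^\ell(y,z|x,s).
\]
Then $\phi(v,z,s)\le\zeta(z|t,v)$. Under a deterministic strategy $s=f(z)$, the word $v$ is rejected with probability $\sum_z\phi(v,z,f(z))$.

Call $(v,z)$ \textit{light} if $\zeta(z|t,v)\le2^{\ell r_1}\zeta(z|t)$. Let $\chi(v)$ be the probability, given $v$, of a pair that is not light. Since $r_1>G$, Hoeffding's inequality makes $\epsilon_2=\EE\chi(V^\ell)$ exponentially small.

The average of $M$ i.i.d.\ variables in $[0,A]$ with mean $\mu$ exceeds $2\mu+\theta$ with probability at most $\exp(-\theta M/A)$. This follows from $\EE\exp(\xi)\le\exp(2\EE\xi)$ for $\xi\in[0,1]$. Take $A=2^{\ell r_1}$ and $\theta=2^{-\ell(r_0-r_1)/2}$. For fixed $(a,b',z,s)$ and given $t(a)$, apply the bound to the averages over $b''$ of
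\[
\frac{\phi(v(a,b),z,s)\mathbf 1\{\text{light}\}}{\zeta(z|t(a))}\quad\text{and}\quad\chi(v(a,b)),
\]
omitting $z$ of probability zero. Each application fails with probability at most $\exp(-1/\theta)$, and there are $2^{O(\ell)}$ of them. So we can fix a codebook for which they all hold and the list bound holds.

Now multiply by $\zeta(z|t(a))$, put $s=f(z)$ and sum over $z$. For every $a$, $b'$ and $f$, with $b''$ uniform,
\begin{align}
\Pr\{\text{not light}\}&\le2\epsilon_2+\theta,\label{eq:light}\\
\Pr\{\text{rejected}\}&\le2\epsilon_1+2\epsilon_2+2\theta.\label{eq:rej}
\end{align}
In block $j$, the component $m_j''$ is uniform and independent of $m_{j-1}$ and of the earlier blocks. So (\ref{eq:rej}) applies to each of the $J$ blocks. \hfill$\square$

\subsection{A short key}
Eve may place false entries in Bob's list. The next two lemmas let him discard them without a prior key.

\begin{lem}\label{test}
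There are $\beta>0$ and a function $\psi$ with $\psi(x,x',y)=-\psi(x',x,y)$ for which the following holds. Say that $x^m$ \textit{beats} $x'^m$ if $\sum_i\psi(x_i,x_i',Y_i)>0$. If the transmitted word is uniform on $\mathcal X^m$, then for every fixed $x'^m$ and every strategy it fails to beat $x'^m$ with probability at most $2^{-\beta m}$.
\end{lem}

\textit{Proof}: We claim that some antisymmetric $\psi$ satisfies
\[
\textstyle\sum_{x,y}B(y|x,s)\psi(x,x',y)>0\quad\text{for all }(x',s).
\]
Otherwise, by separation, there are weights $w(x',s)\ge0$, not all zero, such that $\sum_sw(x',s)B(y|x,s)$ is orthogonal to every antisymmetric function. It is then symmetric in $(x,x')$. Summing over $y$ shows that $\sum_sw(x',s)$ does not depend on $x'$. After normalization $w$ symmetrizes $B$, contradicting (ii).

Since $X_i$ is independent of the past and of $S_i$, the terms $\psi(X_i,x_i',Y_i)$ have conditional means bounded below by a positive constant. Azuma's inequality completes the proof. \hfill$\square$

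\begin{lem}\label{nm}
Let $0<\theta<1$. Let $\mu$ be a measure of mass at most one on pairs $(v,v')$ of distinct elements of a finite set, whose first marginal is at most $\theta^8$ at every point. Let $g$ be a uniformly random map from this set to a finite set $\mathcal O$. Except with probability $2|\mathcal O|^2\exp(-1/(2\theta^2))$,
\begin{multline}\label{eq:nm}
\sum_{o,o'}\Big|\mu\{g(v)=o,g(v')=o'\}-\frac{\mu\{g(v')=o'\}}{|\mathcal O|}\Big|\\
\le2|\mathcal O|^2\theta .
\end{multline}
\end{lem}

\textit{Proof}: Let $\mu_1,\mu_2$ be the marginals and let $\mathcal H=\{v':\mu_2(v')>\theta^4\}$. Then $|\mathcal H|\le\theta^{-4}$, so $\mu_1(\mathcal H)\le\theta^4$. Condition on the values of $g$ on $\mathcal H$. For fixed $o,o'$ consider
\[
\sum_{v\notin\mathcal H,\,v'}\mu(v,v')\mathbf 1\{g(v')=o'\}\Big(\mathbf 1\{g(v)=o\}-\frac1{|\mathcal O|}\Big).
\]
Its mean is zero, because $v\ne v'$. Changing $g$ at a point $w\notin\mathcal H$ changes it by at most $c_w=\mu_1(w)+\mu_2(w)\le2\theta^4$, and $\sum_wc_w^2\le4\theta^4$. By McDiarmid's inequality its modulus exceeds $\theta$ with probability at most $2\exp(-1/(2\theta^2))$. The omitted terms contribute at most $\theta^4$. Sum over $o,o'$. \hfill$\square$

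\begin{lem}\label{key}
There is a $\rho>0$ such that, in $n$ channel uses, Alice and Bob can produce keys of $\lfloor\rho n\rfloor$ bits that differ with exponentially small probability under every strategy. Alice's key is exponentially close to being uniform and independent of $Z^n$.
\end{lem}

\textit{Proof}: Each function $q\mapsto I(V;Y_q)-I(V;Z)$ is continuous and convex. By (i) and compactness, there are finitely many of them whose maximum is positive for all $q$. By the minimax theorem, some convex combination of them is positive for all $q$. Let $U$ select the term of this combination. This gives $P_{UVX}$ and $\Delta>0$ with
\[
H(V|U,Z)=h_Y+12\Delta,\quad h_Y:=\max_qH(V|U,Y_q).
\]
We use three phases, each of length proportional to $N$.

\textit{Phase 1.} Alice draws $N$ i.i.d.\ copies of $(U,V,X)$ and sends $X^N$. Let $\mathcal N(u^N,y^N)$ be the set of $v^N$ whose empirical conditional entropy given $(u^N,y^N)$ is at most $h_Y+\Delta/2$. It has at most $2^{N(h_Y+\Delta)}$ elements. Since $S_i$ is independent of $(U_i,V_i,X_i)$, the martingale argument of Lemma \ref{list} shows that $V^N\in\mathcal N(U^N,Y^N)$ except with exponentially small probability.

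Alice then draws a two-universal hash $\Phi$ with $\lceil N(h_Y+2\Delta)\rceil$ output bits and an $O(N)$-bit description, for example a Toeplitz map. Put
\[
D=(U^N,\Phi,\Phi(V^N)).
\]
Except with exponentially small probability, $V^N$ is the only element of $\mathcal N(U^N,Y^N)$ with its hash value.

Put $\theta=2^{-N\Delta}$. Except with exponentially small probability,
\begin{equation}\label{eq:minent}
P(V^N|Z^N,D)\le\theta^8 .
\end{equation}
Indeed, the left side is $P(V^N|U^N,Z^N)$ divided by the probability of the realized hash value given $(U^N,Z^N,\Phi)$. By Hoeffding's inequality, the numerator exceeds $2^{-N(h_Y+11\Delta)}$ with exponentially small probability. The denominator is below $2^{-N(h_Y+3\Delta)}$ with probability at most $2^{1-N\Delta}$.

\textit{Phase 2.} Since $C_1>0$, we can fix $P,r_0,r$ as in Lemma \ref{list}. Alice sends $D$ as the string $d$, with a fresh uniform $e$. This takes $\lceil cN\rceil$ letters, where $c$ does not depend on $\eta$.

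Bob applies the rule of Phase 1 to each listed value of $D$. He obtains candidates $\widehat V_1,\dots,\widehat V_L$, where $L=\lfloor2^{\eta\lceil cN\rceil}\rfloor$ and $\bot$ marks a failure or an unused position. One of them is $V^N$, except with exponentially small probability.

\textit{Phase 3.} Let $\gamma=\Delta/(4\log(2|\mathcal X|))$ and $m=\lfloor\gamma N\rfloor$. We will fix a map
\[
g=(g_1,g_2):\mathcal V^N\cup\{\bot\}\to\mathcal O=\mathcal X^m\times\{0,1\}^m .
\]
Alice sends $g_1(V^N)$, and her key is $g_2(V^N)$. Bob looks for a candidate $v\ne\bot$ such that $g_1(v)$ beats $g_1(v')$ for every candidate $v'\ne v$. By antisymmetry there is at most one. His key is $g_2(v)$.

\textit{Choice of $g$.} Condition on Eve's private randomness, on $Z^N$ and $D$, and on all the variables of Phase 2. That phase depends on Phase 1 only through $(Z^N,D)$. So the conditional law of $(V^N,Y^N)$ is
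\[
P(v^N|z^N,D)\prod_iP(y_i|u_i,v_i,z_i,s_i).
\]
Let $\omega$ consist of $Z^N$, $S^N$, $D$ and Bob's output in Phase 2. The conditional law of $(V^N,\widehat V_1,\dots,\widehat V_L)$ is thus determined by $\omega$, whatever the strategy.

Put $V_0'=\bot$. For $j\ge1$, put $V_j'=\widehat V_j$ if $\widehat V_j\ne V^N$, and $V_j'=\bot$ otherwise. Let $\mu_{\omega,j}$ be the conditional law of $(V^N,V_j')$, restricted to the event (\ref{eq:minent}). It satisfies the hypothesis of Lemma \ref{nm}. There are only $2^{O(N)}$ pairs $(\omega,j)$, so one map $g$ satisfies (\ref{eq:nm}) for all of them. The right side of (\ref{eq:nm}) is at most $2^{1-N\Delta/2}$.

\textit{Agreement.} Under the same conditioning, Eve's strategy for Phase 3 is fixed. By (\ref{eq:nm}) and Lemma \ref{test}, the probability that (\ref{eq:minent}) holds and $g_1(V^N)$ fails to beat $g_1(V_j')$ is at most
\[
2^{1-N\Delta/2}+2^{-\beta m}.
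\]
Choose $\eta$ with $\eta c<\min(\Delta/2,\beta\gamma)$. The sum over $j\le L$ is then exponentially small.

\textit{Secrecy.} By (\ref{eq:minent}) and the case $j=0$ of (\ref{eq:nm}), $g(V^N)$ is exponentially close to being uniform and independent of $(Z^N,D)$. Eve's outputs in Phases 2 and 3 are generated from $(D,g_1(V^N))$. So $g_2(V^N)$ has the stated secrecy. Finally, take $N$ to be a small enough constant fraction of $n$. \hfill$\square$

\subsection{Unique decoding within a slot}
\begin{lem}\label{slot}
For every $R<C_1$ there is a code of length $n$ that sends a uniform string of $\lfloor nR\rfloor$ bits with exponentially small error probability under every strategy.
\end{lem}

\textit{Proof}: Choose $P$, $r_0$ and $r$ with $\max(G,R)<r_0<r<F$, and $\epsilon>0$ with $(1-\epsilon)r_0>R$. Use Lemma \ref{key} on the first $\lfloor\epsilon n\rfloor$ letters and Lemma \ref{list} on the rest.

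Let $\nu=\lfloor\kappa n\rfloor$, where $\kappa>0$ is so small that the key supplies two elements $A_0,A_1$ of $\mathrm{GF}(2^\nu)$ and $d$ has room for $\nu$ bits. Alice pads her string with random bits to form $e$, and cuts $e$ into $O(1)$ field elements $e_1,e_2,\dots$. As $d$ she sends the tag
\[
\tau=A_0+\textstyle\sum_{i\ge1}e_iA_1^i .
\]
Bob keeps the list entry whose tag is correct.

At an exponentially small cost, we may assume that Bob has Alice's key, and that it is uniform and independent of Eve's earlier outputs. Then $\tau$, $e$ and $A_1$ are independent of each other and of those outputs. So Lemma \ref{list} applies, and $A_1$ is independent of $\tau$, $e$ and the list jointly.

An entry $(\tau',e')$ with $e'\ne e$ survives only if $\sum_i(e_i'-e_i)A_1^i=\tau'-\tau$. This has probability $O(2^{-\nu})$. Choose $\eta<\kappa$ and sum over the list. \hfill$\square$

\subsection{The slotted scheme}
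Let $\lambda=\lceil C_1/\rho\rceil+1$. In each start-up slot, run Lemma \ref{key} with fresh randomness. Together the keys provide a pad $K$ of $\lfloor nR\rfloor$ bits. In every slot $k\ge\lambda$, Alice sends
\[
M_k=W_k\oplus K
\]
by Lemma \ref{slot}. Bob decodes $M_k$ from that slot alone and removes the pad.

The string $M_k$ is uniform and independent of everything that precedes slot $k$. So Lemma \ref{slot} applies conditionally on the past. Bob errs only if his pad is wrong or he decodes $M_k$ wrongly. The resulting bound does not depend on $k$.

Now consider the leakage. The $M_j$ are i.i.d.\ uniform and independent of $(K,Z^{(\lambda-1)})$, and Eve's later outputs are generated from them. Therefore, for $k'\ge k$,
\begin{align}
I(W_k;Z^{(k')})&\le I(K\oplus M_k;Z^{(\lambda-1)},M_\lambda,\dots,M_{k'})\nonumber\\
&=\lfloor nR\rfloor-H(K|Z^{(\lambda-1)})\nonumber\\
&\le\delta nR+h(\delta).\label{eq:leak}
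\end{align}
Here $\delta$ is the distance of $K$ from being uniform and independent of $Z^{(\lambda-1)}$, and the last step is Fano's inequality applied to an optimal coupling. Each start-up key and Eve's outputs in its slot are independent of the other slots, so $\delta$ is exponentially small.

It remains to shorten the start-up when $R_s'>0$. It suffices to replace $\rho$ by an arbitrary $R_K<R_s'$. Choose $P$ with $T$ constant and $F-G>R_K$. Then choose $\bar R<F$, $r_1>G$ and a small $\epsilon$ with
\[
\bar R-r_1-\epsilon\log|\mathcal Z|>R_K .
\]
Alice sends a uniform string $M$ of rate $\bar R$ by Lemma \ref{slot}, using these parameters.

Let $\mathcal E$ be the event that all $J$ blocks are light. By (\ref{eq:light}) and the same replacement of the key, its complement has exponentially small probability. Let $Q$ be the product of $\zeta(\cdot|t)$ on the blocks and the uniform law on the other letters, of which there are at most $\epsilon n+J$. Conditioning on the indices and averaging gives
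\[
\Pr\{M=m,Z^n=z,\mathcal E\}\le2^{-H}Q(z),
\]
where $H=n(\bar R-r_1-\epsilon\log|\mathcal Z|)-O(1)$.

We use the leftover hash lemma \cite{renner} in the following form. If a measure on $(m,z)$ of mass at most one is bounded by $2^{-H}Q(z)$, then a two-universal hash of $m$ to $l$ bits is, on average, within $2^{(l-H)/2}$ of being uniform and independent of $z$. So some fixed hash of $M$ is a key of rate $R_K$ with the properties in Lemma \ref{key}. This proves (a). \hfill$\square$

\textit{Comment}: Joint secrecy of all the messages is not claimed. However, the windows of \cite{ss} extend to this setting. With a start-up $N_1$ times as long, generate $N_1$ pads and use them in rotation. Given the $M_j$, any $N_1$ consecutive messages are a bijective function of the pads. The argument for (\ref{eq:leak}) then makes their joint leakage exponentially small.

\subsection{The converse}
\textit{Proof of (c)}: Let Eve draw her states i.i.d.\ from $q$. The converse in \cite{ck} states that, over $N$ uses of the resulting memoryless channel, any message $W$ satisfies
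\[
I(W;Y^N)-I(W;Z^N)\le N\sup_{P_{VX}}[I(V;Y_q)-I(V;Z)].
\]
Apply this to $W_\lambda$ with $N=n\lambda$. By Fano's inequality,
\[
(1-\epsilon)(C-\epsilon)-\epsilon\le\lambda R_s .
\]
This proves (i) and the bound on $\lambda$.

If $u$ symmetrizes $B$, we use the attack of \cite{ericson}. Eve simulates an independent copy of Alice, with messages $W_k'$ and inputs $X_i'$, and draws $S_i$ from $u(\cdot|X_i')$. Then $\widehat W_k$ is as likely to equal $W_k'$ as $W_k$, so the error probability is at least $1/4$. This proves (ii).

For (iii), take a sequence of codes with $\epsilon\to0$, $\lambda/k'\to0$ and $n\to\infty$. Put $N=nk'$ and $M=(W_\lambda,\dots,W_{k'})$. Then $H(M)\le NC$. Applying Fano's inequality to each message gives, under every strategy,
\begin{equation}\label{eq:fano}
I(M;Y^N)\ge NC-o(N).
\end{equation}
Let $B^*=B_{q^*}$ be as in the definition of regularity. Let $V_i$ be the row $B^*(\cdot|X_i)$, regarded as a symbol.

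\textit{The rows have entropy rate at most $C$.} Under i.i.d.\ states from $q^*$, the chain $M-V^N-Y^N$ is Markov and $I(V^N;Y^N)\le NC$. By (\ref{eq:fano}),
\[
\sum_iI(V_i;Y_i|M,V^{i-1})\le I(V^N;Y^N|M)=o(N).
\]
A distribution on the distinct rows has $I(V;Y)=0$ only if it is a point mass. By compactness, for every $\delta'>0$ there is a $c$ such that $H(V)\le\delta'+cI(V;Y)$ for all such distributions. Apply this to the conditional law of $V_i$ given $(M,V^{i-1})$ and sum over $i$. It follows that $H(V^N|M)=o(N)$, and hence
\begin{equation}\label{eq:budget}
\sum_iI(V_i;Z_i|Z^{i-1})\le H(V^N)\le NC+o(N).
\end{equation}

\textit{Eve's prediction.} Fix $\delta>0$. Partition the simplex on $\mathcal X$ into finitely many convex cells, on each of which $I(V;Z)$ varies by at most $\delta$ as a function of the input law. Let $T_i$ be the cell containing the conditional law of $X_i$ given $Z^{i-1}$. Eve knows $T_i$ before she picks $S_i$.

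Let $P_N$ be the law of $(T_i,V_i,X_i)$ averaged over $i$. It does not depend on the strategy. Pass to a subsequence along which $P_N\to P$. By convexity, $P_N(\cdot|t)$ on $\mathcal X$ lies in the cell $t$. So (\ref{eq:budget}) gives
\begin{equation}\label{eq:G}
G(P)\le C+\delta .
\end{equation}

Fix $q(s|t)$ and let Eve draw $S_i$ from $q(\cdot|T_i)$. The law of $Y_i$ given $(X^N,Y^{i-1},Z^{i-1})$ depends only on $(T_i,X_i)$. Hence
\[
I(M;Y^N)\le\sum_iI(T_i,X_i;Y_i)\le N\,I_{P_N}(T,X;Y).
\]
By (\ref{eq:fano}), under the limit law $P$,
\begin{equation}\label{eq:allq}
I(T,X;Y)\ge C\quad\text{for every }q(s|t).
\end{equation}

\textit{Replacing $X$ by $V$.} If the rows of $B^*$ are distinct, then $V$ determines $X$, and (\ref{eq:allq}) says that $F(P)=C$.

Suppose instead that $B^*$ has no zero column. Its capacity-achieving output law $Q^*$ is then strictly positive, because $D(B^*(\cdot|x)\|Q^*)\le C$ for all $x$. At $q^*$ equality holds in (\ref{eq:allq}), so $P_XB^*=Q^*$.

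Consider the attack $(1-\theta)q^*+\theta q(\cdot|t)$. The right derivative of $I(T,X;Y)$ at $\theta=0$ is
\[
\EE_q\log\frac{B^*(Y|X)}{Q^*(Y)}-C,
\]
which could a priori be $-\infty$. By (\ref{eq:allq}) it is nonnegative. Now $B^*(y|x)$ depends on $x$ only through $v$, and $P_V(v)B^*(y|v)/Q^*(y)$ is a distribution on $v$ for each $y$. Nonnegativity of divergence therefore gives, under $q$,
\[
I(V;Y)\ge\EE_q\log\frac{B^*(Y|V)}{Q^*(Y)}\ge C .
\]
So $F(P)=C$ in this case too. By (\ref{eq:G}), $R_p\le C+\delta$, and $\delta$ was arbitrary. \hfill$\square$

\textit{Proof of Corollary \ref{cor}}: For (a), only the case $|\mathcal X|=2$ needs an argument. The two rows of $B_{q^*}$ differ because $C>0$, so the channel is regular. Condition (ii) says that the compact sets $\{B_q(\cdot|0)\}_q$ and $\{B_q(\cdot|1)\}_q$ are disjoint. Taking $T=V=X$ uniform then gives $F>0=G$, so $C_1>0$.

For (b), suppose first that $|\mathcal S|=1$. Then $R_s'=R_s$, and $T=V=X$ with an optimal input gives $C_1=C$.

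In the degraded case $V=X$ is optimal in the definition of $R_s$. The difference $I(X;Y_q)-I(X;Z)$ is concave in $P_X$ and convex in $q$, so $R_s'=R_s$ by the minimax theorem. Thus (i) implies $C_1>0$. A constant $T$, with $V=X$ optimal in (\ref{eq:C}), gives $R_p\le C$. Hence $C_1=C$, and Theorem \ref{main} applies. \hfill$\square$

\section{Examples}
\subsection{A binary channel with an overwriting jammer}
Let $\mathcal X=\mathcal Y=\{0,1\}$ and $\mathcal S=\{*,0,1\}$, and fix $0<p<1/2$ and $p\le a\le2p$. In state $*$ the input is flipped with probability $p$. In state $s\in\{0,1\}$ it is overwritten by $s$ with probability $a$, and is otherwise unchanged. Independently, Eve sees each input with probability $\sigma$ and an erasure otherwise.

With a uniform input, no state causes an error with probability above $p$. So $C=1-h(p)$, attained at the state $*$. We claim that $(0,C)$ is achievable if and only if
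\begin{equation}\label{eq:ex}
\sigma<(1-2p)^2,\quad a<\tfrac12,\quad \sigma\,h(p/a)\le1-h(p).
\end{equation}
By Corollary \ref{cor}(a), it suffices to match these inequalities with (i)--(iii).

For (i), let $\pi=\Pr\{X=1\}$. The secrecy capacity of $(B_q,E)$ is zero exactly when $I(X;Y_q)-I(X;Z)$ is convex in $\pi$. In nats, its second derivative is
\[
\frac{\sigma}{\pi(1-\pi)}-\frac{(1-B_q(1|0)-B_q(0|1))^2}{\Pr\{Y_q=0\}\Pr\{Y_q=1\}} .
\]
If $\sigma<(1-2p)^2$, this is negative at $\pi=1/2$ for every $q$. Otherwise it is nonnegative for all $\pi$ at the state $*$.

For (ii), the ranges of $B_q(1|0)$ and $B_q(1|1)$ are $[0,a]$ and $[1-a,1]$. They are disjoint exactly when $a<1/2$.

For (iii), we show that $R_p=\sigma h(p/a)$. Let $T$ be a uniform bit, let $\Pr\{X=T\}=p/a$ through a binary symmetric channel, and let $V=X$. Given $T$, every state causes an error with probability at most $p$. So $F=C$ and $G=\sigma h(p/a)$.

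Conversely, suppose that $F(P)=C$. The state $*$ forces $X$ to be uniform and determined by $(T,V)$. Suppose that $\pi_t=\Pr\{X=1|T=t\}$ exceeds $p/a$ for some $t$. Replacing $*$ by $0$ at $t$ with small probability raises $H(Y|T,X)$, at rate $P_T(t)h'(p)(a\pi_t-p)>0$. This contradicts $F=C$. By symmetry every $\pi_t$ lies in $[1-p/a,\,p/a]$, so $G=\sigma H(X|T)\ge\sigma h(p/a)$.

Take $p=0.1$ and $a=0.15$, so that $C\approx0.531$. Shannon capacity is achievable exactly when
\[
\sigma\le\sigma_0=C/h(2/3)\approx0.578 .
\]
For $C<\sigma\le\sigma_0$, this holds although Eve's channel has a larger capacity than Bob's. For $\sigma_0<\sigma<0.64$, a positive secret rate is achievable but $C$ is not. This loss is due to adaptation. If the states were fixed in advance, the code of \cite{cn} could replace Lemma \ref{slot}, and $C$ would be achievable for all $\sigma<0.64$.

\section{Conclusion}
We have found when Shannon capacity remains achievable, with each message secret, against an eavesdropper who jams adaptively. The answer is complete for binary-input, degraded and passive channels. For other channels we have not proved that (iii) is necessary without regularity, and we have not settled the case $R_p=C$, $C_1=0$. When (i) and (ii) hold but $R_p>C$, every rate below $C_1$ is achievable, and we do not know whether this is optimal. Cost constraints, and hence the Gaussian channel, are not covered.

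\end{document}
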